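# Cluster Size versus Message Arity: Worst-Case Gaps of LP Relaxations for Weighted Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**—The LP relaxation of weighted constraint satisfaction is tightened by adding clusters of variables and coupling them by messages. We determine what this can guarantee. For every hypergraph and every coupling scheme, we find the worst ratio of the LP bound to the optimum, taken over non-negative weights and all finite domains. It is the fractional cover number of the constraints by subproblems that the scheme solves by dynamic programming. For clusters of size $k$ and messages of arity $s$, where $2\le s<k$, the ratio is $1+\Theta(1/\sqrt{sk})$ on large grids. On the complete graph with $n$ variables it is $n(n-1)/(n(k+s-1)-sk)$ if $k-s$ divides $n-s$. We then show that on individual instances, large clusters do not make up for narrow messages. For every $s\ge2$ and $0<\varepsilon<1$, we construct binary instances with bounded degree and domain size that are solved exactly by clusters of size $s+2$ with messages of arity $s+1$. On the same instances, all clusters of size up to $(1-\varepsilon)n$ with messages of arity $s$ leave an error linear in $n$.

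**Index Terms**—weighted constraint satisfaction, Markov random field, linear programming relaxation, coupling scheme, integrality gap, Sherali–Adams hierarchy, junction tree, partial automorphism

## 1 Introduction

In the weighted constraint satisfaction problem (WCSP), we seek states of discrete variables that maximize a sum of local functions. Its linear programming (LP) relaxation replaces the states by local probability distributions, which must agree on some of their overlaps.

Werner [1] organized such relaxations into one hierarchy. We may add zero constraints on any sets of variables (clusters), and a *coupling scheme* lists the pairs of clusters that exchange messages. The Sherali–Adams relaxations [2] are a chain in this hierarchy, but the freedom to couple sparsely matters. A large cluster that talks only to small ones never has to be stored as a table [1, §9.3], and cutting plane methods such as [3] couple new clusters only to edges.

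This paper asks how much a given coupling scheme can achieve, and how much is lost by keeping its messages small. Our results are as follows.

*The worst case of every scheme:* Some sets of constraints have a junction tree that can be laid out along the couplings. We construct an instance in which the LP satisfies all constraints, while any assignment satisfies only a set of this kind (Theorem 3). This gives an exact formula for the integrality gap over non-negative weights and unrestricted finite domains (Theorem 4). In particular, a scheme is exact on a hypergraph for all domains iff it contains a junction tree algorithm for that hypergraph. Deciding this is NP-complete (Corollary 5).

*Complete graphs and grids:* We evaluate the formula for clusters of size $k$ and messages of arity $s\ge2$. The gap is governed by the arithmetic mean of $s$ and $k$ on complete graphs, and by their geometric mean on large grids (Theorems 7 and 8). Adding the 4-cycles of a large grid, as in [1, Example 8], lowers the gap from about $2$ to about $4/3$.

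*Separation on single instances:* With messages of arity $s$, the bound can exceed the Sherali–Adams bound of level $\ell\ge s+2$ by a factor approaching $(\ell-1)/s$, for any cluster size $o(n)$. This uses unrestricted domains, and the factor is the largest possible for non-negative binary instances if $s+1$ divides $\ell$ (Theorem 9). With bounded domains, level $s+2$ can be exact while clusters of size $(1-\varepsilon)n$ leave a linear error (Theorem 10). The same holds for Boolean variables, with a larger constant level and a smaller linear cluster size (Corollary 11).

It is suggested in [1, §1.1] that the various formalisms for tightening the relaxation lead to one hierarchy, at least on its lower levels. Our last results limit this suggestion. Coupling clusters only to variables and pairs reproduces Sherali–Adams level 3, but it does not reach level 4 even with clusters of size $0.99n$.

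### 1.1 Other Works

Consistent distributions on a junction tree have a common extension [5]. Hence Sherali–Adams level $k$ is exact on graphs of treewidth less than $k$ [6]. Converses were proved by Atserias et al. [7] for $k$-consistency and by Carbonnel et al. [8] for Sherali–Adams relaxations. They concern this one chain of relaxations and rest on parity constructions. For Boolean variables, treewidth does not characterize exactness [9], so an assumption on the domains is needed.

Closest to our exactness criterion is the work of Greco and Scarcello [10]. They characterize the power of pairwise consistency on an arbitrary family of clusters by *tree projections*. Our junction forests are tree projections that also respect the couplings. The LP is stronger than local consistency, so their counterexamples need not fool it.

The upper bound in our formula is the averaging argument of Baker [11], applied to Sherali–Adams relaxations by Romero et al. [12]. Our contribution is the matching lower bound for every scheme. It uses a theorem of Herwig and Lascar [4] on extending partial automorphisms. A link between such extensions and finite covers of hypergraphs appears in [13].

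Thapper and Živný [14] studied the hierarchy with two parameters that we use. They showed that if a constant level solves *all* instances of a constraint language, then clusters of size 3 with messages of arity 2 suffice. Section 6 shows that there is no such collapse instance by instance. Its constructions borrow additive secret sharing and pairwise checking of views from cryptography [15], [16], and flow contradictions on expanders from proof complexity [17].

## 2 Notation and Problem Formulation

We mostly follow the notation of [1]. Let $V$ be a set of $n$ **variables**, each with a non-empty finite **domain** $X_v$. For $A\subseteq V$, put $X_A=\prod_{v\in A}X_v$ and write $x_A$ for the restriction of a joint state to $A$.

Let $E$ be a hypergraph of non-empty **scopes** that cover $V$. An **instance** $f$ consists of domains and of **constraints** $f_e\colon X_e\to\mathbb R$ for $e\in E$. It is **binary** if all scopes have size at most 2. Its optimum is

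$$\operatorname{opt}(f)=\max_{x_V}\sum_{e\in E}f_e(x_e).$$

A **coupling scheme** consists of a family $C\supseteq E$ of non-empty subsets of $V$, called **clusters**, and a set $J$ of pairs $(A,B)$ of clusters with $B\subset A$. We denote the scheme by $J$, and say that $A$ and $B$ are **coupled**. A family $\mu$ of probability distributions $\mu_A$ on $X_A$, $A\in C$, is **feasible** if $\mu_B$ is the marginal of $\mu_A$ for each $(A,B)\in J$. The LP bound is

$$U_J(f)=\max_{\mu\text{ feasible}}\ \sum_{e\in E}\langle f_e,\mu_e\rangle\ \ge\ \operatorname{opt}(f),$$

where $\langle f_e,\mu_e\rangle$ is the mean of $f_e$ under $\mu_e$. In the dual LP, each pair $(A,B)\in J$ carries a **message**, which is a function of arity $|B|$.

The quantity we study is

$$\operatorname{gap}(E,J)=\sup_f\frac{U_J(f)}{\operatorname{opt}(f)},\tag{1}$$

where $f$ ranges over non-negative, non-zero instances on $E$ with arbitrary finite domains. The scheme is **exact** on $E$ if $U_J(f)=\operatorname{opt}(f)$ for all instances on $E$. Since constants can be added to constraints, this means $\operatorname{gap}(E,J)=1$.

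For $s<k\le n$, the scheme $J_{s,k}$ has all non-empty sets of size at most $k$ as clusters, and contains all pairs $(A,B)$ with $|B|\le s$. We write $U_{s,k}$ for its bound. **Level** $\ell$ means the Sherali–Adams scheme $J_{\ell-1,\ell}$, whose bound we denote by $U_\ell$.

We will use twice that a surjective affine map between finite affine spaces takes the uniform distribution to the uniform distribution.

## 3 Junction Forests

**Definition 1.** *A **junction forest** for $F\subseteq E$ in a scheme $J$ is a finite forest in which each node $t$ has a cluster $A_t$ and a **bag** $S_t\subseteq A_t$, such that:*

1. *adjacent nodes have coupled clusters;*
2. *for each variable, the nodes whose bags contain it form a connected (or empty) set;*
3. *each $e\in F$ has a node $t$ with $A_t=S_t=e$.*

*The set $F$ is **decomposable** if it has a junction forest.*

A cluster may occur at many nodes. When building a junction forest we may also let adjacent nodes have equal clusters, because such nodes can be merged and their bags united. Single scopes are decomposable, and so are subsets of decomposable sets.

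**Proposition 1.** *If $F$ is decomposable and $\mu$ is feasible, then some distribution on $X_V$ has marginal $\mu_e$ for every $e\in F$.*

*Proof:* Let $\nu_t$ be the marginal of $\mu_{A_t}$ on $S_t$. If $t,t'$ are adjacent, then $S_t\cap S_{t'}$ lies in the smaller of two coupled clusters, so $\nu_t$ and $\nu_{t'}$ agree on it. Root each tree. Going downwards, sample each bag from $\nu_t$ conditioned on the variables shared with its parent. By condition 2, no variable is sampled twice. By induction, each bag has distribution $\nu_t$. Variables in no bag get arbitrary states. □

## 4 The Gap of an Arbitrary Coupling Scheme

We now prove a converse of Proposition 1. It is easy to unfold the couplings into an infinite tree and read off an infinite instance in which only decomposable sets are satisfiable. The difficulty is that the LP needs finite domains and exactly matching marginals. We will get both from a finite group of symmetries.

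### 4.1 Extending Partial Automorphisms

Fix a finite list of relation symbols. A **structure** is a set with a relation for each symbol. A **homomorphism** is a map that takes the tuples of each relation to tuples of the corresponding relation. A **partial automorphism** is an isomorphism between two induced substructures. For a set $\mathcal T$ of structures, $M$ is **$\mathcal T$-free** if no member of $\mathcal T$ has a homomorphism to $M$.

**Theorem 2** (Herwig and Lascar [4, Theorem 3.2])**.** *Let $\mathcal T$ be a finite set of finite structures and let $M$ be $\mathcal T$-free, possibly infinite. Let $M_0$ be a finite induced substructure of $M$. Let $p_1,\dots,p_r$ be partial automorphisms of $M_0$ that extend to automorphisms of $M$. Then $M_0$ is an induced substructure of a finite $\mathcal T$-free structure $M'$ such that $p_1,\dots,p_r$ extend to automorphisms of $M'$.*

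### 4.2 A Universal Instance

**Theorem 3.** *For every $E$ and $J$ there are finite domains, relations $R_e\subseteq X_e$ for $e\in E$, and a feasible $\mu$ such that:*

- *$\mu_e(R_e)=1$ for every $e\in E$;*
- *for every $x_V\in X_V$, the set $\{e\in E\mid x_e\in R_e\}$ is decomposable.*

*Proof:* We use a unary symbol $P_v$ for each $v\in V$ and an $|e|$-ary symbol $R_e$ for each $e\in E$. For $F\subseteq E$, define a structure $T_F$ on the set $V$ as follows. We put $P_v=\{v\}$. The relation $R_e$ consists of the single tuple $(v)_{v\in e}$ if $e\in F$, and is empty otherwise. Let $\mathcal T$ consist of all $T_F$ for which $F$ is not decomposable.

*Unfolding.* Let $G$ be the free group with generating set $J$. Let $\Omega$ be the graph with nodes $G\times C$ and an edge between $(g,A)$ and $(gj,B)$ for every $g\in G$ and $j=(A,B)\in J$. Each step of a walk multiplies the group element on the right by a generator or its inverse. Two consecutive factors cancel only if the walk turns back along the same edge. Since $G$ is free, $\Omega$ is a forest.

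Let $\Omega_v$ be the subgraph induced by the nodes whose cluster contains $v$. The elements of a structure $M$ are the pairs $(v,K)$, where $K$ is a connected component of $\Omega_v$. For $v\in A$, let $[g,A,v]$ denote the element $(v,K)$ with $(g,A)\in K$. Then

$$[g,A,v]=[gj,B,v]\qquad\text{for } j=(A,B)\in J,\ v\in B.\tag{2}$$

Let $P_v$ consist of all elements $(v,K)$. Let $R_e$ consist of the tuples $([g,e,v])_{v\in e}$ for $g\in G$. Left multiplication by any element of $G$ is an automorphism of $M$.

*The structure $M$ is $\mathcal T$-free.* A homomorphism $T_F\to M$ selects a component $K_v$ of each $\Omega_v$. For each $e\in F$, it also yields a node $(g_e,e)$ that lies in $K_v$ for all $v\in e$. Take these nodes and all paths of $\Omega$ between them. This is a finite forest. Give its node $t$ the bag $\{v\mid t\in K_v\}$. Conditions 1 and 3 of Definition 1 are immediate. Condition 2 holds because $K_v$ lies in one tree of $\Omega$, and an intersection of subtrees is connected or empty. Thus $F$ is decomposable.

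*Making it finite.* Let $M_0$ be induced by the elements $[1,A,v]$, where $A\in C$ and $v\in A$. For $j=(A,B)\in J$, define

$$p_j\colon[1,B,v]\mapsto[1,A,v]\qquad(v\in B).$$

By (2), $p_j$ is a restriction of left multiplication by $j$. So Theorem 2 gives a finite $\mathcal T$-free structure $M'\supseteq M_0$ with automorphisms $\hat p_j$ that extend the $p_j$.

Let $X_v$ be the relation $P_v$ of $M'$. Take the relations $R_e$ from $M'$, restricted to $X_e$. If $x_e\in R_e$ for all $e\in F$, then $x_V$ is a homomorphism $T_F\to M'$, so $F$ is decomposable.

*The distributions.* Let $\sigma$ be a uniformly random automorphism of $M'$. Define $\mu_A$ as the distribution of $(\sigma[1,A,v])_{v\in A}$. Automorphisms preserve relations, so $\mu_A$ is a distribution on $X_A$ and $\mu_e(R_e)=1$. For $j=(A,B)\in J$, the marginal of $\mu_A$ on $B$ is the distribution of $(\sigma\hat p_j[1,B,v])_{v\in B}$. This is $\mu_B$, because $\sigma\hat p_j$ is again uniform. □

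### 4.3 The Gap Formula

Let $\mathcal D$ be the family of decomposable subsets of $E$. Its fractional cover number is

$$\rho(E,J)=\min\Big\{\sum_{F\in\mathcal D}\lambda_F\ \Big|\ \lambda\ge0,\ \sum_{F\ni e}\lambda_F\ge1\ \ \forall e\in E\Big\}.\tag{3}$$

**Theorem 4.** *For every $E$ and $J$ we have $\operatorname{gap}(E,J)=\rho(E,J)$, and the supremum in (1) is attained.*

*Proof:* Let $\lambda$ be optimal in (3), let $f\ge0$, and let $\mu$ be feasible. By Proposition 1 and non-negativity, $\sum_{e\in F}\langle f_e,\mu_e\rangle\le\operatorname{opt}(f)$ for each $F\in\mathcal D$. Summing with weights $\lambda_F$ gives $U_J(f)\le\rho\operatorname{opt}(f)$.

Conversely, LP duality gives weights $w_e\ge0$ with $\sum_{e\in E}w_e=\rho$ and $\sum_{e\in F}w_e\le1$ for all $F\in\mathcal D$. Take the relations of Theorem 3. Let $f_e$ equal $w_e$ on $R_e$ and $0$ elsewhere. Then $U_J(f)=\rho$ and $\operatorname{opt}(f)\le1$. □

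On this instance, $U_J(f)$ equals the initial bound $\sum_e\max f_e$. No choice of messages in the scheme improves it at all.

**Corollary 5.** *A scheme is exact on $E$ iff $E$ is decomposable. Deciding exactness for explicitly listed $E$, $C$ and $J$ is NP-complete.*

*Proof:* A cover in (3) of total weight 1 can use only the set $F=E$. This proves the first claim.

For membership in NP, take a junction forest for $E$ and mark one node for each scope, as in condition 3. Keep each variable only in the subtree spanned by the marked nodes of its scopes. Repeatedly delete unmarked nodes of degree at most 1. At most $2|E|$ remaining nodes are marked or branching. The others form paths along which the bag is constant, so a repeated cluster on such a path can be cut out. Hence $O(|E||C|)$ nodes suffice.

For hardness, we use that it is NP-hard to decide whether a hypergraph has a tree decomposition in which every bag is covered by at most three hyperedges [18]. Take as clusters all unions of at most three hyperedges and their non-empty pairwise intersections, and couple all nested pairs. The bags of a junction forest for $E$ give such a decomposition. Conversely, given the decomposition, label each bag by a union that covers it. Between adjacent nodes, insert a node with the intersection of their clusters and the intersection of their bags; if the clusters are disjoint, delete the edge instead. Attach each scope as a leaf to a bag containing it. □

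Theorem 4 gives a simple way to prove lower bounds. If every decomposable set contains at most $m$ members of some $E'\subseteq E$, then the gap is at least $|E'|/m$.

To count edges, we root the forest and order the variables by their first appearance from the top. The variables of a bag are **old** if they are in the parent bag and **new** otherwise. If two variables share some bag, then the earlier one lies in the bag where the later one is new.

In Example 1 and §5 we omit unary constraints. They can be attached to any junction forest in the schemes considered, so they do not affect the gap.

**Example 1.** Let $E$ be the $m\times m$ grid, with $2m(m-1)$ edges. Consider the two schemes compared in [1, Example 8].

The first couples edges to variables. Each new variable brings at most one edge, so $|F|\le m^2$ for $F\in\mathcal D$. The rows and the columns give two decomposable sets that cover $E$. The gap is thus between $2(1-1/m)$ and $2$.

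The second adds the unit squares, coupled to their edges and variables. The old variables of a bag lie within one grid edge. So a bag with 1, 2, 3 or 4 new variables brings at most 1, 3, 4 or 4 edges, respectively, and $|F|\le\frac32m^2$. On the other hand, we can pair up adjacent rows into disjoint ladders in two ways, keeping any unpaired row as a path. We can do the same with columns. These four decomposable sets cover every edge three times. The gap is thus between $\frac43(1-1/m)$ and $\frac43$. □

## 5 Cluster Size and Message Arity

From now on, $2\le s<k\le n$. The **adhesion** of a tree decomposition is the largest size of an intersection of adjacent bags.

**Proposition 6.** *A set $F$ of edges is decomposable in $J_{s,k}$ iff the graph $(V,F)$ has a tree decomposition with bags of size at most $k$ and adhesion at most $s$.*

*Proof:* In a junction forest, adjacent bags meet inside a cluster of size at most $s$. Add singleton bags for missing variables and join the trees arbitrarily. Conversely, use each non-empty bag as its own cluster, insert the intersections and attach the edges as in Corollary 5. □

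### 5.1 Complete Graphs

**Theorem 7.** *For the complete graph $E$ on $n$ variables,*

$$\operatorname{gap}(E,J_{s,k})\ \ge\ \frac{n(n-1)}{n(k+s-1)-sk},$$

*with equality whenever $k-s$ divides $n-s$.*

*Proof:* Take a decomposition of $F$ as in Proposition 6. In a bag with $a$ old variables, give the $i$-th new variable the *rank* $a+i-1$. The rank bounds its number of earlier neighbors, so $|F|$ is at most the sum of the ranks. The ranks in one bag form a run of consecutive integers, starting at $s$ or below and ending at $k-1$ or below.

The $j$-th variable overall has rank at most $j-1$. So the first $s$ variables contribute at most $\binom s2$. After they are removed, each run still starts at $s$ or below, and thus has mean at most $(k+s-1)/2$. Hence

$$|F|\le\binom s2+\frac{(n-s)(k+s-1)}2=\frac{n(k+s-1)-sk}2.\tag{4}$$

This proves the inequality.

If $k-s$ divides $n-s$, then (4) is attained by $k$-cliques that share $s$ common variables and are otherwise disjoint. The images of this graph under all permutations of $V$ cover the edges evenly, which gives a matching cover in (3). □

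In particular, level $k$ has gap exactly $n(n-1)/((k-1)(2n-k))$.

### 5.2 Grids

**Theorem 8.** *There are absolute constants $c_1,c_2>0$ such that for the $m\times m$ grid $E$ with $m\ge8\sqrt{sk}$,*

$$1+\frac{c_1}{\sqrt{sk}}\ \le\ \operatorname{gap}(E,J_{s,k})\ \le\ 1+\frac{c_2}{\sqrt{sk}}.$$

*Proof:* For the lower bound, fix a $b\times b$ window with $b=\lceil8\sqrt{sk}\rceil$. Suppose a decomposable set $F$ misses $z$ edges of the window. Restrict its tree decomposition to the window. By the usual centroid argument, there is a bag $S$ such that each branch at $S$ has at most $b^2/2$ variables outside $S$. Call these sets of variables $Y_i$. They partition the window minus $S$.

Among the window edges that leave $Y_i$, let $a_i$ belong to $F$ and let $z_i$ not belong to $F$. The former end in at most $s$ variables, all in $S$. Hence

$$a_i\le4s,\qquad\sum_ia_i\le4k,\qquad\sum_iz_i\le2z.$$

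In a $b\times b$ grid, at least $\min\{2\sqrt{|Y|},b\}\ge\sqrt{|Y|}$ edges leave any set $Y$ with $|Y|\le b^2/2$ [19]. Therefore

$$b^2-k\le\sum_i|Y_i|\le\sum_i(2a_i^2+2z_i^2)\le32sk+8z^2.$$

Since $b^2\ge64sk$, we get $z\ge b/5$. The window has fewer than $2b^2$ edges, so the gap is at least $1+1/(10b)$.

For the upper bound, put $a=\max\{1,\lfloor s/5\rfloor\}\ge s/10$ and $b=\lfloor\sqrt{ak/2}\rfloor$. If $b<2$, then $sk<80$, and the cover by rows and columns suffices. So let $b\ge2$.

We claim that a $b\times b$ block is decomposable. As the central bag, take every $a$-th row and every $a$-th column. It has at most $2b^2/a\le k$ variables. If $a=1$, we are done. Otherwise, the rest of the block splits into cells with sides less than $a$. A cell has a path decomposition with bags of size at most $a$, and it has at most $4a$ neighbors. Add these neighbors to all its bags and attach the path to the central bag. The new bags have size at most $5a\le s$, which proves the claim.

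Now tile the grid with such blocks, and shift the tiling diagonally through $b$ positions. Each edge is cut by exactly one of the tilings. Hence $\rho\le b/(b-1)=1+O(1/\sqrt{sk})$. □

## 6 Comparing Relaxations on the Same Instance

By §5, larger clusters can compensate for narrower messages as far as the worst-case ratio on these graphs is concerned. We now show that this fails on individual instances. In both constructions, a contradiction is shared among $s+1$ variables so that no $s$ of them reveal anything about it.

### 6.1 Unrestricted Domains

**Theorem 9.** *Fix $s\ge2$ and $\ell\ge s+2$. Let $\gamma(n,k)$ be the supremum of $U_{s,k}(f)/U_\ell(f)$ over non-negative, non-zero binary instances with $n$ variables and arbitrary finite domains. If $n\to\infty$ and $s<k=o(n)$, then*

$$\gamma(n,k)\ge\frac{\ell-1}s-o(1).$$

*If $s+1$ divides $\ell$, then $\gamma(n,k)\le(\ell-1)/s$ for all $k>s$ and $n\ge\ell$.*

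*Proof:* We start with the upper bound. Let $\mu$ be feasible for $J_{s,k}$. Split $\{1,\dots,\ell\}$ into groups of size $s+1$. For a set $S$ of at most $\ell$ variables, choose a uniformly random injection $S\to\{1,\dots,\ell\}$ and sample the resulting groups independently from $\mu$. A restriction of a uniform injection is uniform, so these distributions are feasible for level $\ell$. Two variables land in the same group with probability $s/(\ell-1)$. Thus $U_\ell(f)\ge\frac s{\ell-1}U_{s,k}(f)$.

For the lower bound, identify $V$ with a subset of a finite field $\mathbb F$. The state of a variable has one component for each set $T\subseteq V$ of size $s+1$. In component $T$:

- each $u\in T$ holds a polynomial $y_u$ over $\mathbb F$ of degree less than $k$;
- each $v\notin T$ holds a vector $z_v\in\mathbb F^T$ with $\sum_{u\in T}z_v(u)=v^k$;
- each pair $u\in T$, $v\notin T$ is subject to the equation $y_u(v)=z_v(u)$.

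A pair of variables scores 1 if its equations hold in all components, and 0 otherwise.

Let $\mu_A$ be uniform on the joint states of $A$ that satisfy all equations inside $A$. We claim that for $B\subset A$ with $|B|\le s$ and $|A|\le k$, every solution on $B$ extends to $A$. It suffices to treat one component $T$. Choose $u_0\in T\setminus B$. For every other $u\in T\setminus B$, interpolate $y_u$ so that $y_u(v)=z_v(u)$ on $B\setminus T$. Next interpolate $y_{u_0}$ so that $\sum_uy_u(v)=v^k$ on $A\setminus T$. Finally put $z_v(u)=y_u(v)$ on $A\setminus T$. This agrees with the given $z_v$ for $v\in B\setminus T$, since their last coordinate is determined by the sum.

The claim, which includes the case $B=\emptyset$, shows that $\mu$ is well defined and feasible. So $U_{s,k}(f)=\binom n2$.

Now let $\nu$ be feasible for level $\ell$. Call $(T,v)$, with $v\notin T$, a *satisfied star* if all $s+1$ pairs between $T$ and $v$ score 1. Then $v$ is a root of $X^k-\sum_{u\in T}y_u(X)$. This polynomial has at most $k$ roots and depends only on $x_T$. The distributions $\nu_{T\cup\{v\}}$ all have the marginal $\nu_T$. So, for fixed $T$, the probabilities of the satisfied stars $(T,v)$ sum to at most $k$.

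Draw a uniformly random $\ell$-set $S$ and a joint state from $\nu_S$. It contains a satisfied star with probability at most

$$\ell\binom{\ell-1}{s+1}\frac k{n-s-1}=o(1).$$

If it contains none, each variable of $S$ is in at most $s$ scoring pairs out of $\ell-1$. Hence $U_\ell(f)\le\big(\frac s{\ell-1}+o(1)\big)\binom n2$. □

Thus, when $s+1$ divides $\ell$, enlarging the clusters from $s+1$ to $o(n)$ leaves the limit of $\gamma$ unchanged.

### 6.2 Bounded Domains

**Theorem 10.** *For every $s\ge2$ and $0<\varepsilon<1$ there are $q$, $\Delta$ and $\delta>0$ with the following property. For infinitely many $n$, some binary instance $f$ with $n$ variables, $q$ states per variable, degree $\Delta$ and values in $\{0,1\}$ satisfies*

$$U_{s+2}(f)=\operatorname{opt}(f),\qquad U_{s,k}(f)=\operatorname{opt}(f)+\delta n\quad\text{for all } s<k\le(1-\varepsilon)n.$$

*Proof:* We encode the impossible task of orienting a graph so that every node has net outflow 1.

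*The graph.* Choose an odd $d\ge3$ with $d-2\sqrt{d-1}\ge1/\varepsilon$. Every $d$-regular graph has a 2-lift whose new eigenvalues are at most $2\sqrt{d-1}$ [20]. Starting from $K_{d+1}$, we obtain arbitrarily large covering graphs $H$ of $K_{d+1}$ with second largest eigenvalue at most $2\sqrt{d-1}$. Let $H$ have $N$ nodes. By the standard eigenvalue bound, the number of edges leaving a set $W$ of at most $(1-\varepsilon)N$ nodes is at least

$$\big(d-2\sqrt{d-1}\big)\,|W|\,\frac{N-|W|}N\ \ge\ |W|.\tag{5}$$

For each such $W$, some orientation of $H$ has net outflow 1 at every node of $W$. To see this, apply (5) to all subsets of $W$. By the max-flow min-cut theorem, there are edge-disjoint paths to the complement of $W$, one from each node of $W$. Orient them forwards. Since $d$ is odd, every node of $W$ has an even number of unused edges. The unused edges therefore split into closed trails and trails with both ends outside $W$, and we orient each trail consistently.

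*The instance.* Fix a prime $p>d+1$ and define $Q\colon\mathbb F_p^d\to\mathbb F_p^{d+1}$ by

$$Q(y)=\Big(y(1)^2-1,\ \dots,\ y(d)^2-1,\ \sum_ey(e)-1\Big).$$

Then $Q(y)=0$ iff $(d+1)/2$ entries of $y$ equal $1$ and the others equal $-1$. As $Q$ is quadratic, there are maps $Q_i$ and $Q_{ij}$ with

$$Q(y_0+\dots+y_s)=\sum_iQ_i(y_i)+\sum_{i<j}Q_{ij}(y_i,y_j).\tag{6}$$

Each node $w$ of $H$ becomes a *gadget* of variables $(w,0),\dots,(w,s)$, so $n=(s+1)N$. A state of $(w,i)$ consists of a *share* $y_{wi}\in\mathbb F_p^d$, indexed by the edges at $w$, and *masks* $r_{wij}\in\mathbb F_p^{d+1}$ for $j\ne i$, subject to

$$\sum_{j\ne i}r_{wij}=-Q_i(y_{wi}).\tag{7}$$

There are two kinds of binary constraints, *inner constraints* and *links*. Each scores 1 if its equation holds and 0 otherwise:

$$r_{wij}+r_{wji}=Q_{ij}(y_{wi},y_{wj})\qquad\text{for all } w \text{ and } i<j,\tag{8}$$

$$y_{wi}(e)+y_{w'i}(e)=0\qquad\text{for all edges } e=ww' \text{ of } H \text{ and all } i.\tag{9}$$

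The degree is $\Delta=s+d$ and the domain size is $q=p^{d+(s-1)(d+1)}$. We call $y_w=\sum_iy_{wi}$ the *secret* of $w$.

Fix the shares in one gadget. Call masks on a subset of its variables *valid* if they satisfy (7) and (8) within the subset. Valid masks form an affine space, and they have two properties.

(a) Valid masks extend to any larger proper subset. Indeed, add the variables one at a time. Equation (8) forces the masks directed to earlier variables, and a mask directed outside the subset is free to satisfy (7).

(b) Valid masks on $s$ variables extend to the whole gadget iff $Q(y_w)=0$. Indeed, (8) forces all masks of the last variable, and by (6) they satisfy (7) iff $Q(y_w)=0$. If $Q(y_w)\ne0$, we can restore (7) by changing one mask, which violates one inner constraint.

*Messages of arity $s$ detect nothing.* Let $A$ be a cluster with $|A|\le(1-\varepsilon)n$. At most $(1-\varepsilon)N$ gadgets lie entirely in $A$. Choose an orientation with net outflow 1 at all of them. Put $y_w(e)=1$ if $e$ leaves $w$, and $y_w(e)=-1$ otherwise.

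We sample $\mu_A$ in two stages. First, independently for each edge of $H$, choose its shares uniformly subject to (9) and to these secrets. Then, independently in each gadget, choose uniformly random valid masks on the variables in $A$. They exist by (a) and (b). All constraints inside $A$ hold with probability 1.

Let $B\subseteq A$ with $|B|\le s$. Some index $i\in\{0,\dots,s\}$ occurs in no variable of $B$. Any $s$ of $s+1$ uniform summands with a prescribed sum are independent and uniform. So the distribution of the shares in $B$ does not depend on the orientation. Given all shares, (a) and (b) show that the masks in $B$ are uniform among the valid ones, and their validity involves only shares in $B$.

Hence the marginal of $\mu_A$ on $B$ is the same for all $A\supseteq B$, including $A=B$. So $\mu$ is feasible for $J_{s,k}$, and $U_{s,k}(f)=|E|$.

*Level $s+2$ counts the violations.* Let $\nu$ be feasible for level $s+2$. Let $\alpha_w$ be the expected number of violated inner constraints at $w$, and $\beta_e$ the expected number of violated links on $e$. Using the distribution of gadget $w$, let $\pi_{we}$ be the probability that $Q(y_w)=0$ and $y_w(e)=1$. By (b),

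$$\sum_{e\ni w}\pi_{we}\ge\frac{d+1}2(1-\alpha_w).\tag{10}$$

For an edge $e=ww'$, consider the chain of clusters

$$\{(w,i),\dots,(w,s)\}\cup\{(w',0),\dots,(w',i)\},\qquad i=0,\dots,s.$$

Each has $s+2$ variables, and consecutive ones share $s+1$. The first contains gadget $w$, the last contains gadget $w'$, and the $i$-th contains the $i$-th link. Gluing as in Proposition 1 gives one distribution on both gadgets with all these marginals. If $y_w(e)=y_{w'}(e)=1$, then some link is violated, because $2\ne0$ in $\mathbb F_p$. Hence

$$\pi_{we}+\pi_{w'e}\le1+\beta_e.\tag{11}$$

Summing (10) over the nodes and (11) over the $dN/2$ edges gives

$$\frac N2\le\frac{d+1}2\sum_w\alpha_w+\sum_e\beta_e.$$

So $\sum_w\alpha_w+\sum_e\beta_e\ge N/(d+1)$, that is, $U_{s+2}(f)\le|E|-N/(d+1)$.

*This bound is attained.* Let $Z$ be the set of nodes of $H$ lying over one fixed node of $K_{d+1}$. It is an independent set of size $N/(d+1)$, and every other node has exactly one neighbor in $Z$. Orient all edges at $Z$ into $Z$. The rest of $H$ has even degree $d-1$, so it has an Eulerian orientation. Now every node outside $Z$ has net outflow 1.

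Choose shares with the corresponding secrets so that (9) holds. By (a) and (b), the masks can be chosen with one violated constraint for each node of $Z$ and none elsewhere. Thus $\operatorname{opt}(f)=U_{s+2}(f)=|E|-N/(d+1)$. The theorem follows with $\delta=1/((s+1)(d+1))$. □

Both parameters are best possible. Level $s+2$ cannot be lowered, since level $s+1$ is part of $J_{s,k}$. The cluster size cannot be raised to $n-o(n)$. Indeed, the edges inside any $k$-set are decomposable, so the gap is at most $n(n-1)/(k(k-1))$. For bounded degree and values, the error would then be $o(n)$.

### 6.3 Boolean Variables

**Corollary 11.** *For every $s\ge2$ there are $\ell$ and $c,\delta'>0$ with the following property. For infinitely many $n'$, some binary instance $f'$ with $n'$ Boolean variables, bounded degree and bounded values satisfies $U_\ell(f')=\operatorname{opt}(f')$ and $U_{s,k}(f')\ge\operatorname{opt}(f')+\delta'n'$ for all $s<k\le cn'$.*

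*Proof:* Take the instance of Theorem 10 with $\varepsilon=1/2$. Replace each variable $v$ by a block of $q$ Boolean variables $b_{vx}$, $x\in X_v$, so that $n'=qn$. Put

$$g_v=\Big(1-\sum_xb_{vx}\Big)^2,\qquad g_{uv}=\sum_{f_{uv}(x,x')=0}b_{ux}b_{vx'}.$$

The new objective is $-\Delta\sum_vg_v-\sum_{uv\in E}g_{uv}$, expanded into unary and binary terms. Encoding an optimal joint state gives the value $-\delta n$.

Decode a block to the state it indicates if $g_v=0$, and to a fixed state otherwise. If the decoded states violate the constraint $uv$, then $g_u+g_v+g_{uv}\ge1$. Decoding takes a feasible point of level $\ell=q(s+2)$ to a feasible point of level $s+2$. The latter has at least $\delta n$ expected violations. Hence $U_\ell(f')=\operatorname{opt}(f')=-\delta n$.

A set of at most $n/2$ Boolean variables meets at most $n/2$ blocks. Give it the encoding of the distribution $\mu$ on those blocks, from the proof of Theorem 10. A set of size at most $s$ meets at most $s$ blocks, so these distributions are feasible for $J_{s,k}$ when $k\le n/2$. Their value is 0. Take $c=1/(2q)$ and $\delta'=\delta/q$. □

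## 7 Conclusion

We have found the worst-case ratio of every relaxation in the hierarchy of [1], for non-negative weights and unrestricted domains. No coupling scheme guarantees more than an average of the dynamic programs it contains. We have also seen that message arity is a resource separate from cluster size. A cutting plane algorithm that adds ever larger clusters but keeps its messages narrow can miss inequalities that a low Sherali–Adams level provides.

Three questions remain open:

- We have not estimated the domain size in Theorem 3. For a fixed domain size, Theorem 4 gives only an upper bound, and we do not know how many states are needed to approach it.
- The level $\ell$ in Corollary 11 is a large constant. We do not know whether $\ell=s+2$ suffices for Boolean variables.
- Our instances are designed to hide information from narrow messages. Whether a similar effect occurs in instances from vision is an experimental question.
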